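# Sharp threshold and optimal rate of Broyden's method for underdetermined Gaussian polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Broyden's method with Moore–Penrose steps is investigated for $m\le n$ polynomial equations of fixed degree in $n$ unknowns. The residual and the full-rank Jacobian at the starting point are prescribed, and the higher-order coefficients are independent and Gaussian. If the pseudoinverse of this Jacobian has large stable rank $r$, the outcome is decided, outside a critical case, by a scalar fixed-point equation. Below the threshold, with high probability, Broyden's method reduces the residual at an explicit linear rate for $o(r/\log^4r)$ steps. No method that supplements the initial Jacobian by $o(r)$ function values and directional derivatives has a better rate. Above the threshold, every such method needs at least of order $r$ evaluations to make the residual small. For Kostlan systems of degree $p$, the threshold is $m/n=(1-1/p)^{p-1}$.

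**Keywords** Systems of nonlinear underdetermined equations · Quasi-Newton methods · Average-case analysis · Phase transition · Oracle complexity

**Mathematics Subject Classification** 65H10 · 65Y20 · 90C53 · 60B20

## 1 Introduction

We study the solution of $F(x)=0$, where $F:\mathbb R^n\to\mathbb R^m$ and $m\le n$, by methods that evaluate the Jacobian only at the starting point. The standard example is Broyden's method [5], which was analysed for underdetermined systems in [12, 19]. Vater and Borzì [18] gave an update for the Moore–Penrose inverse of the Broyden matrices and a convergence condition that can be checked at the starting point. In experiments with random data fitting problems, they also observed a transition from failure to success as the number of unknowns grows. This raises three questions: where such a transition lies, how fast the method is on the successful side, and whether damping or a better update can move the transition.

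Our aim is to answer these questions for polynomial systems whose terms of degree two and higher are Gaussian. This class includes the quadratic case of [18] with random Hessians. For example, consider Kostlan systems of fixed degree $p\ge2$, with $m/n\to\alpha\in(0,1)$, and put $\alpha_*=(1-1/p)^{p-1}$. The following statements hold with probability tending to one.

- If $\alpha<\alpha_*$, the relative residual after $k$ undamped Broyden steps is $(\theta+o(1))^k$, with an explicit $\theta<1$, for $1\ll k\ll n/\log^4n$. If also $k\gg\log n$, the iterate lies within $(\theta+o(1))^k$ of a root. No method based on the initial Jacobian, function values and directional derivatives improves on $\theta$ in this range.
- If $\alpha>\alpha_*$, every such method fails for its first $cn$ evaluations, although roots exist and $O(n)$ evaluations suffice.

Thus Broyden's method attains the best threshold and the best rate in this class of methods. For $p=2$ the threshold is $m=n/2$, whereas the quadratic criterion of [18] requires $m=O(\sqrt n)$.

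The classical analysis of Broyden's method rests on bounded deterioration and gives sufficient conditions [6, 12, 18, 19]. Recent work provides local superlinear rates for randomised updates [11] and worst-case lower bounds for Gauss–Newton methods [20]. We know of no earlier exact average-case threshold for a quasi-Newton method.

The closest work on random equations is due to Montanari and Subag. They determine the threshold of Lipschitz algorithms for near-solutions on the sphere [13, 15], and they solve Kostlan systems with $m=n-O(\sqrt{n\log n})$ by Hessian descent [14]. Their algorithms use new gradients or Hessians throughout, which a secant method does not have. Equilibria of square systems with Gaussian Taylor coefficients are counted in [2]. For linear systems, the rate of GMRES on shifted Gaussian matrices is found in [7], and a lower bound of order $n$ for methods without transposes is proved in [8].

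We use the Gaussian conditioning technique of Bolthausen [4]. Related arguments give query lower bounds [16] and deterministic limits for gradient methods [3]. The main new step is a stability result: the Broyden update cancels the leading error in the orthogonality of successive steps. This allows us to follow the method for almost linearly many iterations.

In Sect. 2, we describe the model and its threshold. In Sect. 3, we introduce the methods. The behaviour of Broyden's method is established in Sect. 4 and the lower bounds in Sect. 5. Fully random systems are treated in Sect. 6. A conclusion and two appendices follow.

## 2 Problem setting and characterisation of the threshold

We take $x_0=0$ as starting point. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm.

**Assumption 1** The residual function is
$$F(x)=b+Bx+\sum_{j=2}^p\sqrt{\xi_j}\,\Gamma_jx^{\otimes j}.\tag{1}$$
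Here $b\ne0$ is a fixed vector, $B\in\mathbb R^{m\times n}$ is a fixed matrix of rank $m$, $p\ge2$, $\xi_j\ge0$ and $\xi_p>0$. All entries of the matrices $\Gamma_j\in\mathbb R^{m\times n^j}$ are independent standard normal variables.

From the data at the starting point, we form
$$\psi(q)=\sum_j\psi_jq^j:=\|B^\dagger b\|^2+\|B^\dagger\|_F^2\sum_{j=2}^p\xi_jq^j,\qquad r:=\frac{\|B^\dagger\|_F^2}{\|B^\dagger\|^2}.\tag{2}$$
The stable rank $r$ lies between $m/\operatorname{cond}(B)^2$ and $m$. We call $\psi$ *subcritical* if $\psi(q)<q$ for some $q>0$, and *supercritical* if $\psi(q)>q$ for all $q\ge0$.

In the subcritical case, let $q_*$ be the smallest positive fixed point of $\psi$, and define
$$\theta=\sqrt{\psi'(q_*)},\qquad q_0=0,\quad q_{k+1}=\psi(q_k),\qquad \vartheta_k=\sqrt{\frac{q_{k+2}-q_{k+1}}{q_{k+1}-q_k}}.\tag{3}$$
By convexity, $0<\vartheta_0\le\vartheta_k\uparrow\theta<1$ and $0\le q_*-q_k\le q_*\theta^{2k}$. We put $\theta_1=(1+\theta)/2$.

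Positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $\psi$. As the proofs show, they can be chosen uniformly for polynomials of the form (2) near a given subcritical or supercritical one. For matrices, $O(\cdot)$ refers to the spectral norm.

**Quadratic case** For $p=2$, let
$$\chi=\sqrt{\xi_2}\,\|B^\dagger\|_F\,\|B^\dagger b\|.$$
Then $\psi$ is subcritical if $\chi<1/2$ and supercritical if $\chi>1/2$. In the first case, $\theta^2=1-\sqrt{1-4\chi^2}$.

Next, we separate the randomness from the nonlinearity. For a subspace $\mathcal E\subseteq\mathbb R^n$, let $\mathcal H_{\mathcal E}=\mathbb R\oplus\bigoplus_{j=2}^p\mathcal E^{\otimes j}$, and write $\mathcal H=\mathcal H_{\mathbb R^n}$. The map
$$\Phi(x)=\big(\sqrt{\psi_0},\sqrt{\psi_2}\,x^{\otimes2},\dots,\sqrt{\psi_p}\,x^{\otimes p}\big)\in\mathcal H$$
satisfies $\langle\Phi(x),\Phi(x')\rangle=\psi(\langle x,x'\rangle)$. Let $\mathcal X$ be the row space of $B$, and let $P=B^\dagger B$ be the orthogonal projection onto it. Set
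$$u_0=-\frac{B^\dagger b}{\|B^\dagger b\|},\qquad D=\frac{B^\dagger}{\|B^\dagger\|_F},\qquad\Gamma=(\Gamma_2,\dots,\Gamma_p).$$
Define the linear map $U:\mathcal H\to\mathcal X$ by $U(h_0,h')=h_0u_0-D\Gamma h'$. Then
$$-B^\dagger F(x)=U\Phi(x)-Px.\tag{4}$$

We call $h_1,h_2,\ldots\in\mathcal H$ *adaptive queries* if each $h_i$ is a measurable function of the answers $Uh_1,\dots,Uh_{i-1}$ and of independent random numbers. The following lemma is proved in Appendix A.

**Lemma 1** *Let $1\le T\le r$ and $\epsilon=\sqrt{T/r}$. Let $h_1,\dots,h_{2T}$ be adaptive queries, and let $V=\operatorname{span}\{\Phi(0),h_1,\dots,h_{2T}\}$.*

*(a) With probability at least $1-3e^{-T}$,*
$$|\langle Uh,Uh'\rangle-\langle h,h'\rangle|\le C\epsilon\|h\|\|h'\|\qquad\text{for all }h,h'\in V.\tag{5}$$

*(b) Fix $t\le2T$. Let $Q$ be the orthogonal projection onto a subspace of $\mathcal X$ that has codimension at most $4T$ in $\mathcal X$ and is determined by the first $t$ answers and the random numbers. With probability at least $1-2e^{-T}$, we have $\|QUh\|\ge(1-C\epsilon)\|h\|$ for all $h\in V$ orthogonal to $\Phi(0),h_1,\dots,h_t$.*

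## 3 Broyden's method and forward methods

The undamped method of [18, (14)] starts from $B_0=B$ and is given by
$$s_k=-B_k^\dagger F(x_k),\qquad x_{k+1}=x_k+s_k,\qquad B_{k+1}=B_k+\frac{(y_k-B_ks_k)s_k^\top}{s_k^\top s_k},\tag{6}$$
where $y_k=F(x_{k+1})-F(x_k)$. We compare it with the following class.

**Definition 1** A *forward method* knows $b$, $B$ and the numbers $\xi_j$. In round $k=1,2,\dots$ it chooses $x_k,v_k\in\mathbb R^n$ and receives $F(x_k)$ and $F'(x_k)v_k$. Its choices are arbitrary measurable functions of earlier answers and of independent random numbers.

This class contains (6), all damped or restarted secant schemes built on $B$ and values of $F$, Anderson acceleration, and transpose-free Newton–Krylov methods. The iterates need not lie in $\mathcal X$. By (4), one round amounts to the two adaptive queries $\Phi(x_k)$ and $\Phi'(x_k)v_k$.

For the analysis of (6), we write
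$$e_k=-B^\dagger F(x_k),\qquad\sigma_k=\|s_k\|,\qquad u_k=\frac{s_k}{\sigma_k},\qquad a_{jk}=\langle u_j,u_k\rangle,$$
$$g_k=\frac{e_{k+1}}{\sigma_k},\qquad w_k=\frac{\Phi(x_{k+1})-\Phi(x_k)}{\sigma_k},\qquad M_k=\sum_{j<k}g_ju_j^\top.$$
This agrees with the earlier definition of $u_0$, and $\sigma_0=\sqrt{\psi_0}$.

As long as the steps are nonzero and $\|M_k\|<1$, induction gives
$$B_k=B(I-M_k),\qquad B_k^\dagger=(I-M_k)^{-1}B^\dagger,\qquad s_k\in\mathcal X.$$
Indeed, $B_k$ then has rank $m$ and row space $\mathcal X$, so that $y_k-B_ks_k=F(x_{k+1})=-Be_{k+1}$. This invariance of the row space is well known; see [19].

In particular, $(I-M_k)s_k=e_k$. With $\lambda_k=\sigma_k/\sigma_{k+1}$, this identity and (4) give
$$u_{k+1}=\lambda_kg_k+\sum_{j\le k}a_{j,k+1}g_j,\tag{7}$$
$$x_{k+1}=U\Phi(x_k)+M_ks_k.\tag{8}$$
Inserting (8) into $e_{k+1}=U\Phi(x_{k+1})-x_{k+1}$, we obtain
$$Uw_k=g_k+\sum_{j<k}a_{jk}g_j.\tag{9}$$

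## 4 Semi-local analysis of the quasi-Newton method

Our first result determines the contraction factor of every step up to a time that is almost proportional to $r$.

**Theorem 1** *Let Assumption 1 hold with subcritical $\psi$. There are $c,C>0$ with the following property. Let $T\ge2$ be an integer with $T\log^4T\le cr$, and put $\eta=\sqrt{T/r}\,\log T$.*

*(a) With probability at least $1-3e^{-T}$, the iterates $x_0,\dots,x_T$ of (6) are well defined, and for all $0\le k<T$,*
$$\left|\frac{\|B^\dagger F(x_{k+1})\|}{\|B^\dagger F(x_k)\|}-\vartheta_k\right|\le C\eta,\qquad\big|\|x_{k+1}\|^2-q_{k+1}\big|\le C\eta.\tag{10}$$

*(b) If also $T\ge C\log m$, then with probability at least $1-e^{-T/2}$ there is a root $x^*\in\mathcal X$ of $F$ with*
$$\|x_T-x^*\|\le C\sqrt m\,(\theta+C\eta)^T.$$
*Moreover, the iteration $x\mapsto x-B^\dagger F(x)$ started at $x_T$ converges to $x^*$.*

The proof rests on a deterministic lemma. Let $\epsilon=\sqrt{T/r}$. Let $L_k$ be the strictly upper triangular matrix with entries $a_{jl}$, $0\le j<l\le k$, and put $\delta_k=\epsilon+\|L_k\|$.

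**Lemma 2** *There are $\delta_*>0$ and $C_1\ge1$ such that the following holds for $k<T$. Assume that $\|M_j\|<1$ and $0<\sigma_j\le\sigma_0\theta_1^j$ for $j\le k$. Assume also that (5) holds on the span of $\Phi(x_0),\dots,\Phi(x_{k+1})$, and that $\delta:=\delta_k\le\delta_*$. Then $\|M_{k+1}\|\le\theta_1$,*
$$\frac{\sigma_{k+1}}{\sigma_k}=\vartheta_k+O(\delta),\qquad\|g_k\|=\vartheta_k+O(\delta),\qquad\|x_{k+1}\|^2=q_{k+1}+O(\delta),\tag{11}$$
*and*
$$\delta_{k+1}\le C_1(\epsilon+\delta^2)\log T.\tag{12}$$

**Proof** Write $L=L_k$ and $\Theta=\operatorname{diag}(\vartheta_0,\dots,\vartheta_k)$. Let $W,G,Y$ have the columns $w_j,g_j,u_j$, respectively, for $0\le j\le k$. By (9),
$$G=UW(I+L)^{-1}.\tag{13}$$

*Step 1: norms of the iterates.* Since $\sum_j\sigma_j=O(1)$, the vectors $x_j$ and $w_j$ are bounded. By (13) and triangularity, the first $j$ columns of $G$ form a matrix of norm $O(\sqrt j)$. Hence
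$$\|M_js_j\|=\sigma_j\Big\|\sum_{i<j}a_{ij}g_i\Big\|=O(\sigma_j\sqrt j\,\delta)=O(\delta).$$
Now (8) and (5) give $\|x_{j+1}\|^2=\psi(\|x_j\|^2)+O(\delta)$. We have $0\le\psi'\le\theta_1^2$ on an interval $[0,q_*+c]$. For small $\delta_*$, induction on $j$ therefore yields
$$\|x_j\|^2=q_j+O(\delta),\qquad j\le k+1.\tag{14}$$

*Step 2: the Gram matrix of the residuals.* For $j\le l\le k$, put $x=x_j+\tau s_j$ and $x'=x_l+\tau's_l$. Differentiating $\psi(\langle x,x'\rangle)$ in $\tau$ and $\tau'$ gives
$$\langle w_j,w_l\rangle=\int_0^1\!\!\int_0^1\Big[\psi'(\langle x,x'\rangle)a_{jl}+\psi''(\langle x,x'\rangle)\langle u_j,x'\rangle\langle x,u_l\rangle\Big]d\tau\,d\tau'.\tag{15}$$
Let $\nu_j=\sum_{i\le k,\,i\ne j}\sigma_i|a_{ij}|$. The triangle inequality gives $\|\nu\|\le2\|L\|\sum_i\sigma_i=O(\delta)$.

First, let $j=l$ and $d_j=q_{j+1}-q_j$. We have $|\langle x_j,u_j\rangle|\le\nu_j$, so (14) implies $\sigma_j^2=d_j+O(\delta)$. Up to $O(\delta)$, the integrand in (15) is therefore
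$$\psi'(q_j+\tau\tau'd_j)+\tau\tau'd_j\psi''(q_j+\tau\tau'd_j)=d_j^{-1}\partial_\tau\partial_{\tau'}\psi(q_j+\tau\tau'd_j).$$
Integration gives $\|w_j\|^2=\vartheta_j^2+O(\delta)$.

Next, let $j<l$. Both $x$ and $x'$ lie within $O(\theta_1^j)$ of $x_j$. Thus
$$\psi'(\langle x,x'\rangle)=\vartheta_j^2+\beta_j+O(\theta_1^j),\qquad\beta_j:=\psi'(\|x_j\|^2)-\psi'(q_j)=O(\delta).$$
Moreover, $|\langle u_j,x'\rangle|\le\sigma_j+\nu_j$ and $|\langle x,u_l\rangle|\le\sum_{i\le j}\sigma_i|a_{il}|\le\nu_l$. Consequently,
$$\langle w_j,w_l\rangle=(\vartheta_j^2+\beta_j)a_{jl}+O\Big(\theta_1^j|a_{jl}|+\sigma_j\sum_{i\le j}\sigma_i|a_{il}|\Big)+O(\nu_j\nu_l).$$
The terms $\beta_ja_{jl}$ form the matrix $\operatorname{diag}(\beta)L=O(\delta^2)$. The last terms form a matrix of Frobenius norm $O(\delta^2)$. The middle terms form a strictly upper triangular matrix $E$ with
$$\|\operatorname{row}_jE\|\le C\theta_1^j\max_{i\le j}\|\operatorname{row}_iL\|.\tag{16}$$
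In particular, $E=O(\delta)$. We have shown that
$$W^\top W=\Theta^2+\Delta+\Theta^2L+L^\top\Theta^2+E+E^\top+O(\delta^2),$$
where $\Delta=O(\delta)$ is diagonal. Hence $\|W\|=O(1)$.

We now use (13), (5) and $(I+L)^{-1}=I-L+O(\delta^2)$. The terms $\Theta^2L$ and $L^\top\Theta^2$ cancel, which leaves
$$G^\top G=\Theta^2+\Delta+E+E^\top+O(\epsilon+\delta^2).\tag{17}$$
Since every $w_j$ is orthogonal to $\Phi(0)$, we also have
$$\|G^\top u_0\|=O(\epsilon).\tag{18}$$

*Step 3: the next step.* By (17), $\|G\|\le\theta+O(\delta)$ and $\|g_j\|=\vartheta_j+O(\delta)\ge\vartheta_0/2$. Also $\|Y\|\le1+O(\delta)$. Hence $M_{k+1}=GY^\top$ and $Y^\top G$ have norm at most $\theta_1$. Thus $s_{k+1}$ is defined and nonzero. From $\lambda_jg_j=(I-M_{j+1})u_{j+1}$, we get $\lambda_j=O(1)$ for $j\le k$.

Equation (7) reads
$$Y_+:=(u_1,\dots,u_{k+1})=G(\Lambda+L'),\tag{19}$$
where $\Lambda=\operatorname{diag}(\lambda_j)$ and $L'$ is upper triangular with entries $L'_{ij}=a_{i,j+1}$, $i\le j$. Notice that $\|L'\|=\|L_{k+1}\|$.

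The first $k$ columns of (19) express $(u_1,\dots,u_k)$ as $(g_0,\dots,g_{k-1})$ times a matrix of norm $O(1)$. Therefore (17) and (18) give $\|Y^\top g_k\|=O(\delta)$. By (7), the vector $v=Y^\top u_{k+1}$ of new inner products satisfies
$$v=\lambda_kY^\top g_k+Y^\top Gv.$$
Hence $\|v\|=O(\delta)$, and so $L'=O(\delta)$. Taking column norms in (19) shows that $\Lambda=\Theta^{-1}+O(\delta)$. This completes the proof of (11).

*Step 4: improvement of the orthogonality.* Put $\zeta=\epsilon+\delta^2$. By (17) and (19), the matrix $Y_+^\top Y_+$ is the sum of a diagonal matrix and
$$\Theta L'+L'^\top\Theta+\Theta^{-1}(E+E^\top)\Theta^{-1}+R,\qquad R=O(\zeta).$$
Its entries above the diagonal give
$$a_{i+1,j+1}=\vartheta_ia_{i,j+1}+\frac{E_{ij}}{\vartheta_i\vartheta_j}+R_{ij},\qquad0\le i<j\le k.\tag{20}$$
Let $\rho_i$ be the norm of row $i$ of $L_{k+1}$. By (18) and (19), $\rho_0=O(\epsilon)$. By (16) and (20),
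$$\rho_{i+1}\le(\theta+C\theta_1^i)\max_{l\le i}\rho_l+C\zeta.$$
The numbers $\bar\rho_i=\max\{C\zeta/(1-\theta),\rho_0,\dots,\rho_i\}$ therefore satisfy $\bar\rho_{i+1}\le(1+C\theta_1^i)\bar\rho_i$. It follows that $\rho_i=O(\zeta)$ uniformly in $i$. Hence $E=O(\zeta)$ by (16), and the diagonal of $L'$ is $O(\zeta)$.

The strictly upper triangular part of $R$ has norm at most $\lceil\log_2T\rceil\|R\|$. This classical estimate [9] follows by removing the upper right block and repeating the operation in the two diagonal blocks. Taking spectral norms in (20) and restoring row $0$, we obtain
$$\|L_{k+1}\|\le\theta\|L_{k+1}\|+O(\zeta\log T).$$
This proves (12). □

**Proof of Theorem 1** (a) Apply Lemma 1(a) to the queries $\Phi(x_1),\dots,\Phi(x_T)$, replacing undefined or unused queries by zero. On the resulting event, we show by induction that the hypotheses of Lemma 2 hold, with $\delta_k\le2C_1\eta$.

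This is true for $k=0$, since $M_0=0$ and $\delta_0=\epsilon$. We have $\epsilon\log^2T\le\sqrt c$. For small $c$, the bound $\delta_k\le2C_1\eta$ therefore implies $\delta_k\le\delta_*$ and $\delta_k^2\le\epsilon$. Then (12) gives $\delta_{k+1}\le2C_1\eta$, and (11) gives $0<\sigma_{k+1}\le\theta_1\sigma_k$. This closes the induction.

Finally, $\|e_0\|=\sigma_0$, and (11) yields $\|e_{k+1}\|=\sigma_k\|g_k\|=\sigma_{k+1}(1+O(\eta))$. Thus (10) follows.

(b) Put $z=x_T$. On $\mathcal X$, consider $\Psi(x)=U\Phi(x)=x-B^\dagger F(x)$, and let $J=\Psi'(z)$. We first bound the powers of $J$.

Fix a unit vector $v_0\in\mathcal X$, and let $v_j=J^jv_0$. The vectors $\Phi'(z)v_j$, $j<T$, are $T$ further adaptive queries, so Lemma 1(a) applies to them together with the previous ones. We have $z=U\Phi(z)-e_T$ with $\|e_T\|=O(\theta_1^T)$, and
$$\|\Phi'(z)v\|^2=\psi'(\|z\|^2)\|v\|^2+\psi''(\|z\|^2)\langle z,v\rangle^2,\qquad\langle\Phi(z),\Phi'(z)v\rangle=\psi'(\|z\|^2)\langle z,v\rangle.$$
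By (5) and (10), there is a constant $C_0$ such that
$$\begin{aligned}\|v_{j+1}\|&\le(\theta+O(\eta))\|v_j\|+C_0|\langle z,v_j\rangle|,\\ |\langle z,v_{j+1}\rangle|&\le\theta^2|\langle z,v_j\rangle|+O(\eta+\theta_1^T)\|v_j\|.\end{aligned}$$
Hence the quantity $\|v_j\|+C_0(\theta-\theta^2)^{-1}|\langle z,v_j\rangle|$ is multiplied by at most $\theta_1$ in each step. Letting $v_0$ run through an orthonormal basis of $\mathcal X$ gives
$$\|J^j\|\le C\sqrt m\,\theta_1^j,\qquad j\le T.$$

We also apply Lemma 1(a) to each of the at most $2m^p$ vectors of an orthonormal basis of $\mathcal H_{\mathcal X}$. Then $U$ has norm $O(m^{p/2})$ on this space. Thus $\Psi'$ has Lipschitz constant $O(m^{p/2})$ on the unit ball around $z$ in $\mathcal X$. The total failure probability is at most $3(1+m+2m^p)e^{-T}\le e^{-T/2}$.

Let $\theta_2=(1+\theta_1)/2$ and $\theta_3=(1+\theta_2)/2$. Since $T\ge C\log m$, we have $\|J^T\|\le\theta_2^T$. The norm $|v|=\max_{0\le j<T}\theta_2^{-j}\|J^jv\|$ therefore satisfies
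$$\|v\|\le|v|\le C\sqrt m\,\|v\|,\qquad|Jv|\le\theta_2|v|.$$
On the ball $|x-z|\le|e_T|/(1-\theta_3)$, the induced norm of $\Psi'(x)$ is at most $\theta_2+O(m^{1+p/2}\theta_1^T)\le\theta_3$. Since $\Psi(z)-z=e_T$, the map $\Psi$ is a contraction of this ball into itself. Its fixed point is a root of $F$, because $B^\dagger$ is injective. The distance estimate follows from (10). □

**Remark 1** The proof gives $\|s_k-e_k\|=\|M_ks_k\|=O(\eta)\sigma_k$. Each Broyden step is thus close to the step computed with the frozen matrix $B$. Nevertheless, this small correction produces the cancellation in (17), on which the long-time estimate depends.

**Quadratic case** By Lemma 1, the Lipschitz constant of $B^\dagger F'$ is at least $(2-o(1))\sqrt{\psi_2}$, with probability tending to one as $r\to\infty$. Kantorovich's condition requires the product of this constant and $\|B^\dagger b\|$ to be at most $1/2$. It therefore fails for every fixed $\chi>1/4$, whereas Theorem 1 covers all $\chi<1/2$.

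## 5 Optimality of the threshold and of the rate

We now show that neither the condition nor the rate in Theorem 1 can be improved by another forward method.

**Theorem 2** *Let Assumption 1 hold, and let $\psi$ be subcritical or supercritical. There are $c,C>0$ such that the following holds for every forward method and every integer $1\le T\le cr$.*

*(a) If $\psi$ is supercritical, then with probability at least $1-3e^{-T}$,*
$$\|B^\dagger F(x_k)\|\ge c\,(1+\|x_k\|)^p\qquad\text{for all }k\le T.$$

*(b) If $\psi$ is subcritical, then with probability at least $1-5Te^{-T}$,*
$$\|B^\dagger F(x_k)\|\ge c\,\big(\theta-C\sqrt{T/r}\big)^k\qquad\text{for all }k\le T.$$

**Proof** Put $\epsilon=\sqrt{T/r}$, and work on the event (5) for the queries of the first $T$ rounds. The case $k=0$ is trivial. Fix $1\le k\le T$, and write $x=x_k$, $q=\|x\|^2$ and $\omega=\|B^\dagger F(x)\|$. By (4),
$$\omega\ge(1-C\epsilon)\sqrt{\psi(q)}-\sqrt q.\tag{21}$$

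(a) In this case $\sup_{q\ge0}q/\psi(q)<1$. For small $\epsilon$, (21) gives $\omega\ge c\sqrt{\psi(q)}$. The claim follows because $\psi_0,\psi_p>0$.

(b) We measure how much of $x$ lies outside the directions known after each round. Let $V_t$ be the span of $\Phi(0)$ and the queries of the first $t$ rounds. Put $\mathcal E_{-1}=\{0\}$ and
$$\mathcal E_t=\ker B+UV_t+\operatorname{span}\{x_l,v_l:1\le l\le t+1\},\qquad0\le t<T.$$
Let $Q_t$ be the orthogonal projection onto $\mathcal E_t^\perp$. For $t\ge0$, this subspace is determined after round $t$ and has codimension at most $4T$ in $\mathcal X$. We may therefore assume the conclusion of Lemma 1(b) for all $0\le t<T$, at a further cost of $2Te^{-T}$ in probability.

Let $\tau_t=\|Q_tx\|$. Then $\tau_{-1}=\sqrt q$ and $\tau_{k-1}=0$. For $0\le t<k$, let $h$ be the component of $\Phi(x)$ orthogonal to $V_t$. We have $V_t\subseteq\mathcal H_{\mathcal E_{t-1}}$, and the projection of $\Phi(x)$ onto the latter space is $\Phi(x-Q_{t-1}x)$. Hence
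$$\|h\|^2\ge\psi(q)-\psi(q-\tau_{t-1}^2).$$
On the other hand, $Q_tUh=Q_tU\Phi(x)=Q_tx-Q_tB^\dagger F(x)$. Thus
$$\tau_t\ge(1-C\epsilon)\sqrt{\psi(q)-\psi(q-\tau_{t-1}^2)}-\omega.\tag{22}$$

Let $\beta>0$ be a small constant. If $\omega\ge\beta^2\theta^k$, there is nothing to prove, so assume the opposite. Convexity gives $\psi(q)-q\ge(1-\theta^2)(q_*-q)$. Together with (21), this implies $q\ge q_*-C(\epsilon+\omega)$. In particular, $\tau_{-1}\ge\beta$.

Define $\pi_t=\min\{\tau_t,\beta\theta^{t+1}\}$, so that $\pi_{-1}=\beta$. Monotonicity and convexity give
$$\psi(q)-\psi(q-\tau_{t-1}^2)\ge\psi'(q-\pi_{t-1}^2)\,\pi_{t-1}^2\ge\big(\theta^2-C\epsilon-C\beta^2\theta^t\big)\pi_{t-1}^2,$$
where $C$ does not depend on $\beta$. By (22),
$$\pi_t\ge\mu_t\pi_{t-1}-\omega,\qquad\mu_t:=\theta-C\epsilon-C\beta^2\theta^t\in[\theta/2,\theta].$$
Here we also used $\mu_t\pi_{t-1}\le\beta\theta^{t+1}$. Iterating this inequality yields
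$$0=\pi_{k-1}\ge\beta\prod_{t<k}\mu_t-\frac{\omega}{1-\theta}.$$
Since $\sum_t\theta^t<\infty$, the product is at least $c(\theta-C\epsilon)^k$. This proves (b). □

**Remark 2** In the worst-case analysis of [18], damping enlarges the set of admissible starting points. In the present model it cannot move the threshold. Part (b) also shows that no forward method sustains superlinear convergence during its first $o(r)$ rounds.

## 6 Application to random polynomial systems

We now let the constant and linear terms be random as well:
$$F(x)=\sum_{j=0}^p\sqrt{\xi_j}\,\Gamma_jx^{\otimes j},\qquad\xi(q)=\sum_{j=0}^p\xi_jq^j.\tag{23}$$
The polynomial $\xi$ is fixed, with $p\ge2$, $\xi_j\ge0$ and $\xi_0,\xi_1,\xi_p>0$. This is the Gaussian model of [13], without the restriction to the sphere. In this section, constants depend on $\xi$ and $\alpha$.

**Corollary 1** *Let $F$ be given by (23), let $m/n\to\alpha\in(0,1)$, and define*
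$$\alpha_*=\max_{q>0}\frac{\xi_1q}{\xi(q)}.$$

*(a) Let $\alpha<\alpha_*$. Let $q_*$ be the smallest positive solution of $\xi_1q=\alpha\xi(q)$, and let $\theta>0$ be given by*
$$\theta^2=\frac{\alpha}{1-\alpha}\Big(\frac{\xi'(q_*)}{\xi_1}-1\Big).$$
*If $k\to\infty$ and $k=o(n/\log^4n)$, the iterates of (6) satisfy*
$$\big(\|F(x_k)\|/\|F(0)\|\big)^{1/k}\to\theta\qquad\text{in probability}.$$
*For every forward method, this quantity is at least $\theta-o(1)$ with probability tending to one. If also $k/\log n\to\infty$, then with probability tending to one the Broyden iterate lies within $(\theta+o(1))^k$ of a root.*

*(b) Let $\alpha>\alpha_*$. There is $c>0$ such that every forward method satisfies $\min_{k\le cn}\|F(x_k)\|\ge c\|F(0)\|$ with probability tending to one.*

**Proof** We use the Marchenko–Pastur law and the convergence of the extreme singular values of a Gaussian matrix [1]. With probability tending to one, all singular values of $B$ lie in $[c\sqrt n,C\sqrt n]$. Moreover,
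$$\|B^\dagger\|_F^2\to\frac{\alpha}{(1-\alpha)\xi_1}\qquad\text{in probability}.$$
Hence $r\ge cn$, and $\|F(x)\|$ is comparable to $\sqrt n\,\|B^\dagger F(x)\|$. Given $B$, the variable $\|B^\dagger b\|^2$ has mean $\xi_0\|B^\dagger\|_F^2$ and variance $O(1/n)$. The coefficients of $\psi$ therefore converge in probability to those of
$$\bar\psi(q)=\frac{\alpha}{(1-\alpha)\xi_1}\big(\xi(q)-\xi_1q\big).$$
The difference $\bar\psi(q)-q$ has the sign of $\alpha\xi(q)-\xi_1q$. Thus $\bar\psi$ is subcritical for $\alpha<\alpha_*$ and supercritical for $\alpha>\alpha_*$. We condition on $(b,B)$ and apply Theorems 1 and 2, with $T=k$ in (a) and $T=\lfloor cn\rfloor$ in (b). □

A Kostlan system consists of independent homogeneous Gaussian polynomials on $\mathbb R^{n+1}$ with covariance $\langle z,z'\rangle^p$. Restrict it to the affine tangent space of the unit sphere at any fixed starting point. The result is (23) with $\xi(q)=(1+q)^p$. The maximum defining $\alpha_*$ is attained at $q=1/(p-1)$, so
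$$\alpha_*=\Big(1-\frac1p\Big)^{p-1}.\tag{24}$$
The thresholds for $p=2,3,4$ are $1/2$, $4/9$ and $27/64$, and they decrease to $1/e$.

**Quadratic case** For Kostlan systems with $p=2$ and $\alpha<1/2$, the optimal rate is given by
$$\theta^2=1-\frac{\sqrt{1-2\alpha}}{1-\alpha}.$$
For comparison, the quadratic criterion of [18] requires $\mu^2\gamma\|F(0)\|<3/16$. There $\mu=2\|B^\dagger\|$ and $\gamma^2=\sum_i\|A_i\|^2$, where the $A_i$ are the Hessians. In our model $\mu\ge cn^{-1/2}$, while $\gamma$ and $\|F(0)\|$ have orders $\sqrt{mn}$ and $\sqrt m$. That criterion therefore needs $m=O(\sqrt n)$.

The failure above $\alpha_*$ is caused by a lack of information, as the next statement shows. It is proved in Appendix B.

**Proposition 1** *Let $F$ be given by (23), with $m/n\to\alpha\in(0,1)$. There is an integer $\ell$, independent of $n$, such that $\ell+1$ Jacobian evaluations produce a new starting point and an affine subspace through it to which Theorem 1 applies, with $r\ge cn$, with probability tending to one.*

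A Jacobian costs $n$ rounds. Consequently, the number of rounds needed to reach a small fixed relative residual is bounded for $\alpha<\alpha_*$, and has exact order $n$ for $\alpha_*<\alpha<1$.

## 7 Conclusion

For polynomial systems with Gaussian higher-order terms and large stable rank, the threshold and the rate of Broyden's method were determined from the data at the starting point. Both were shown to be optimal among methods that use the initial Jacobian and $o(r)$ further function values and directional derivatives. This gives an exactly solvable counterpart of the transition observed in [18].

The results have three limits. The unmodified Broyden sequence is controlled for about $r/\log^4r$ steps, and convergence for all later times is proved after the matrix is reset to $B$ and frozen. The critical case is not treated. Finally, the residuals of the neural networks in [18] are not Gaussian fields, and no threshold is claimed for them.

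## A Proof of Lemma 1

Apply the Gram–Schmidt process to $\Phi(0),h_1,\dots,h_{2T}$. Each new unit vector $\hat h_i$ is determined by earlier answers and the random numbers. It is orthogonal to $\Phi(0)$ and to all earlier queries. By rotational invariance, $\Gamma\hat h_i$ is a standard normal vector independent of the past. If $h_i$ adds no new direction, we use an auxiliary independent normal vector instead. These vectors form an $m\times2T$ standard Gaussian matrix $Z$.

Let $A$ be a fixed matrix with $\|A\|_F\le1$ and $\|A\|^2\le1/r$. Then $\|A^\top A\|_F^2\le1/r$. For a fixed unit vector $v$ and $s>0$, the inequality of Laurent and Massart [10, Lemma 1] gives
$$\mathbb P\Big(\big|\|AZv\|^2-\|A\|_F^2\big|>2\sqrt{s/r}+2s/r\Big)\le2e^{-s}.$$
Take $s=6T$ and a $1/4$-net of the unit sphere with at most $9^{2T}$ points. With probability at least $1-2e^{-T}$, we obtain
$$\big\|Z^\top A^\top AZ-\|A\|_F^2I\big\|\le C\epsilon.\tag{25}$$

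For (a), apply (25) with $A=D$. The vector $Z^\top D^\top u_0$ has $2T$ independent centred normal entries of variance at most $1/r$. Its norm is at most $C\epsilon$ with probability at least $1-e^{-T}$. Since $\|u_0\|=1$, these bounds give (5).

For (b), condition on the first $t$ answers and the random numbers. Apply (25) to the remaining columns of $Z$, with $A=QD$. The claim follows from $\|QD\|_F^2\ge1-4T/r$. □

## B Proof of Proposition 1

We use orthogonal increments, as in [13, 17], and choose them in the kernel of the Jacobian. Fix $\bar q\ge1$ and $\ell\in\mathbb N$, and put $d=\bar q/\ell$. Start from $z_0=0$ and $\mathcal S_0=\mathbb R^n$. For $x\in\mathcal S_i$, write
$$F(z_i+x)=b^{(i)}+B^{(i)}x+N^{(i)}(x),$$
where $N^{(i)}$ contains the terms of degree at least two. Choose a unit vector $v_i\in\mathcal S_i\cap\ker B^{(i)}$ as a function of $\mathcal S_i$ and $B^{(i)}$. Set $z_{i+1}=z_i+\sqrt d\,v_i$ and $\mathcal S_{i+1}=\mathcal S_i\cap v_i^\perp$.

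We claim that, given $(b^{(j)},B^{(j)})_{j\le i}$, the components of $N^{(i)}$ are independent centred Gaussian fields with covariance $\kappa_i(\langle x,x'\rangle)$, where
$$\kappa_i(q)=\xi(id+q)-\xi(id)-\xi'(id)q.$$
This holds for $i=0$. If it holds for $i$, the field $N^{(i)}(\sqrt d\,v_i+\cdot)$ on $\mathcal S_{i+1}$ has covariance function
$$\kappa_i(d+q)=\kappa_i(d)+\kappa_i'(d)q+\kappa_{i+1}(q).$$
Its constant, linear and higher-order parts are therefore independent, which proves the claim. Since $B^{(i)}v_i=0$, it also follows that $b^{(\ell)}$ is independent of $B^{(\ell)}$ and has independent normal entries of variance $\xi_0+\sum_{i<\ell}\kappa_i(d)$. For fixed $\bar q$, this variance tends to $\xi_0$ as $\ell\to\infty$.

Extend each new linear part from $\mathcal S_{i+1}$ to $\mathbb R^n$ by auxiliary independent normal variables of the same variance. Adding these matrices to $B$ gives a matrix $\tilde B$ with independent $\mathcal N(0,\xi'(\bar q))$ entries, whose restriction to $\mathcal S_\ell$ is $B^{(\ell)}$. Because $B^{(i)}v_i=0$, the vectors $\tilde Bv_i$ involve only auxiliary variables. If $y$ is a unit left singular vector for the least singular value of $B^{(\ell)}$, then
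$$\sigma_{\min}(\tilde B)^2\le\sigma_{\min}(B^{(\ell)})^2+\sum_{i<\ell}\langle y,\tilde Bv_i\rangle^2.$$
The last sum has expectation at most $\ell\xi'(\bar q)$. Thus the singular values of $B^{(\ell)}$ have order $\sqrt n$, with probability tending to one. By interlacing, $\|(B^{(\ell)})^\dagger\|_F^2$ has the same limit as $\|\tilde B^\dagger\|_F^2$.

The polynomial (2) of the system on $z_\ell+\mathcal S_\ell$ therefore converges in probability to
$$\frac{\alpha}{(1-\alpha)\xi'(\bar q)}\Big(\xi_0+\sum_{i<\ell}\kappa_i(d)+\kappa_\ell(q)\Big).$$
We have $\kappa_\ell(1)=O(\bar q^{\,p-2})$ and $\xi'(\bar q)\ge p\xi_p\bar q^{\,p-1}$. Choosing first $\bar q$ and then $\ell$ large makes the value at $q=1$ smaller than $1$. The limit is then subcritical. □
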